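# A Measure of Fairness at the Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error rates average over everyone affected by a decision, whereas discrimination and efficiency both depend on the risk threshold applied at the margin. This problem of inframarginality is a principal objection to fairness criteria computed from confusion matrices. We solve it for risks that aggregate weak pieces of evidence. Suppose the covariates are independent given the outcome, and none can change its log odds by more than $\varepsilon$. Then an explicit function of a group's confusion matrix recovers the log odds of the group's threshold to within $\varepsilon$. The constant is sharp, the bound holds for any number of covariates and any threshold, and the auditor need not observe the covariates. No other function of the confusion matrix has an error that vanishes with $\varepsilon$. With dependent covariates there is a phase transition. If each covariate's log odds ratios with the others total at most $\kappa<4$, the best constant has order $(4-\kappa)^{-3/2}$. At $\kappa=4$, recovery becomes impossible. These results give a nonparametric test for double standards, a parity criterion compatible with optimal decisions, and bounds on the performance of policies that were never tried.

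## 1. Introduction

Audits of lenders, physicians, judges, and algorithms often rest on one small table per demographic group, counting correct and incorrect decisions of each kind. Prominent definitions of fairness ask that some statistic of this confusion matrix be equal across groups (Hardt et al., 2016; Chouldechova, 2017). Corbett-Davies et al. (2023) argue that this family of definitions measures the wrong thing. What matters is whether the groups face the same risk threshold, and error rates confound the threshold with the distribution of risk. They prove that, for almost every collection of risk distributions, optimal decisions violate both demographic parity and equality of false positive rates.

The same difficulty has long affected outcome tests for discrimination (Ayres, 2002). Existing remedies impose an equilibrium model (Knowles et al., 2001), fit parametric risk distributions (Simoiu et al., 2017; Pierson et al., 2018), or use quasi-random assignment of decision makers (Arnold et al., 2018). The closest nonparametric guarantee we know is due to Gaebler and Goel (2024). If two groups' risk distributions have a monotone likelihood ratio, and the benchmark and outcome tests agree, their test gives the sign of the difference in thresholds.

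We ask when the threshold itself can be read from a confusion matrix. One might expect the answer to depend on how much information is hidden from the auditor. We show that, when the pieces of that information are not too dependent, it depends only on the *largest single piece*. Errors do not accumulate, however many pieces there are.

Section 2 defines the statistic. Section 3 treats conditionally independent covariates, and Section 4 determines how much dependence can be tolerated. Section 5 draws out the consequences for audits. Proofs are in the appendices.

*Contributions.* First, we prove a sharp, non-asymptotic bound on the error in recovering a threshold from a confusion matrix, and show that only one statistic admits such a bound. Second, we locate the level of dependence at which recovery fails, along with the rate of deterioration. Third, we derive audit procedures that assume no relationship between the groups' risk distributions.

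The statistic itself is classical. It combines the base rate with the criterion $\beta$ of signal detection theory (Green and Swets, 1966), and it is exact in the equal-variance normal model, which Pierson et al. (2018) also use. It is also known that many weak signals approximate that model (Le Cam, 1986), and Dong et al. (2022) give a Berry–Esseen bound for the resulting ROC curves. A threshold, however, corresponds to the logarithm of the *slope* of an ROC curve. Additive approximations do not control that quantity uniformly, and they are silent when error rates are small. Our bounds hold along the entire curve.

## 2. Thresholds and Confusion Matrices

### 2.1 Formal setting

We consider one group at a time. An individual has covariates $X$, seen by the decision maker, and an outcome $Y\in\{0,1\}$. The risk is $r(x)=\Pr(Y=1\mid X=x)\in(0,1)$. A policy $d(x)$ gives the probability of a positive decision, $D=1$. It is a *threshold policy* with threshold $t\in(0,1)$ if $d(x)=1$ when $r(x)>t$ and $d(x)=0$ when $r(x)<t$. Ties may be resolved in any way. We always assume $0<\Pr(D=1)<1$.

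The auditor knows only the confusion matrix, or equivalently
$$
\pi=\Pr(Y=1),\qquad p=\Pr(D=1\mid Y=0),\qquad q=\Pr(D=1\mid Y=1).
$$
As a running example, imagine a physician who refers patients on the basis of many unrecorded signs. The auditor later learns who was referred and who was ill.

Without further assumptions, the auditor can conclude only that
$$
\Pr(Y=1\mid D=0)\le t\le \Pr(Y=1\mid D=1).
$$
A population whose risk takes just these two values reproduces the matrix at every threshold between them.

### 2.2 The implied threshold

Write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

**Definition 1.** The *implied threshold* $\tau$ of a confusion matrix is given by
$$
\operatorname{logit}\tau=\operatorname{logit}\pi+\tfrac12\left[\Phi^{-1}(p)^2-\Phi^{-1}(q)^2\right].
$$

### 2.3 Influence and dependence

We describe the hidden information by two numbers.

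**Definition 2.** A population has *type* $(\varepsilon,\kappa)$ if $X=(X_0,X_1,\dots,X_n)$ for some $n$, and the following hold.

1. The risk satisfies
$$\operatorname{logit} r(x)=w+\langle w_0,x_0\rangle+\sum_{j=1}^n w_j(x_j),$$
where $\sup w_j-\inf w_j\le\varepsilon$ for each $j\ge1$.

2. Given $Y=0$, the vector $X_0$ is normal, possibly degenerate, and independent of the other covariates. These take values in arbitrary measurable spaces and have law proportional to
$$\exp\Big(\sum_{i<j}J_{ij}(x_i,x_j)\Big)\prod_j\nu_j(dx_j),$$
for probability measures $\nu_j$ and bounded functions $J_{ij}$.

3. For each $i$, $\sum_{j\ne i}\kappa_{ij}\le\kappa$, where
$$\kappa_{ij}=\kappa_{ji}=\sup\big|J_{ij}(x_i,x_j)-J_{ij}(x_i',x_j)-J_{ij}(x_i,x_j')+J_{ij}(x_i',x_j')\big|.$$

In our example, no single sign multiplies the odds of illness by more than $e^\varepsilon$. The number $\kappa_{ij}$ is the largest log odds ratio between two signs, holding the outcome and the other signs fixed. The normal block $X_0$ may be arbitrarily informative and have any covariance, or it may be absent.

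When $\kappa=0$, the covariates are independent given $Y$. Conversely, conditional independence makes additivity of the log odds automatic. Each $X_j$ may itself be a cluster of arbitrarily dependent measurements. If the auditor observes some strong covariates, our results can be applied within their strata.

For any real function $T$ of the confusion matrix, let
$$
\mathcal E_T(\varepsilon,\kappa)=\sup\big|\operatorname{logit}t-T(\pi,p,q)\big|,
$$
where the supremum runs over all populations of type $(\varepsilon,\kappa)$ and all threshold policies. We write $\mathcal E$ when $T=\operatorname{logit}\tau$.

## 3. Recovering Thresholds in the Absence of Dependence

**Theorem 3.** *In a population of type $(\varepsilon,0)$, every threshold policy satisfies*
$$
|\operatorname{logit}t-\operatorname{logit}\tau|\le\varepsilon .
$$
*The bound is sharp: $\mathcal E(\varepsilon,0)=\varepsilon$ for every $\varepsilon\ge0$.*

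Suppose the physician sees 400 conditionally independent signs with $\varepsilon=0.08$. Together they can move the odds of illness by a factor of $e^{32}$. Even so, an implied threshold of 10% places the actual threshold between 9.3% and 10.8%. The interval would be the same with four signs or four million, whatever their distributions.

The proof, in Appendices A and B, has two steps. We first connect the covariate distributions of the healthy and the ill by exponential tilting. Along this path, the error in $\tau$ is exactly the average of a quantity that measures how far the log odds are from normal. We then add the covariates one at a time. A maximum principle shows that adding a covariate cannot push this quantity above $\varepsilon$.

No other statistic behaves in this way.

**Proposition 4.** *If $\mathcal E_T(\varepsilon,0)\to0$ as $\varepsilon\to0$, then $T=\operatorname{logit}\tau$ on every confusion matrix with $p<q$. This remains true if only populations with binary covariates and no normal block are considered.*

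## 4. Recovering Thresholds in the Presence of Dependence

Dependence must be limited somehow, since many copies of one weak sign act like a strong sign. The next theorem finds the limit. Let
$$K(\kappa)=\sup_{\varepsilon>0}\mathcal E(\varepsilon,\kappa)/\varepsilon$$
be the best constant in the error bound, so that $K(0)=1$.

**Theorem 5.** *There are absolute constants $c,C>0$ such that, for $0\le\kappa<4$,*
$$
c\,(4-\kappa)^{-3/2}\le K(\kappa)\le C\,(4-\kappa)^{-3/2}.
$$
*If $\kappa\ge4$, then $\mathcal E(\varepsilon,\kappa)=\infty$ for every $\varepsilon>0$, and there is no function $T$ with $\mathcal E_T(\varepsilon,\kappa)\to0$ as $\varepsilon\to0$.*

The proof is in Appendix C. For $\kappa<4$, a condition of the kind introduced by Dobrushin (1968), we show that the moment generating function of the log odds has no zeros in a wide strip of the complex plane. We then show that such a strip suffices for recovery at every threshold. That step uses no structure on the covariates. The lower bound comes from signs that all reinforce one another slightly. Near $\kappa=4$, their sum is far from normal even though each sign is negligible.

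## 5. Auditing with the Implied Threshold

Throughout this section, each group $a$ has type $(\varepsilon,\kappa)$ with $\kappa<4$ and faces a threshold $t_a$. Groups may differ in their base rates, their covariates, and the amount known about them. We put $\bar\varepsilon=K(\kappa)\varepsilon$, which equals $\varepsilon$ under conditional independence. The corollaries are proved in Appendix D.

### 5.1 Detecting double standards

If $t^*$ is the utility-maximizing threshold, the expected cost of mistakes is proportional to
$$t^*\Pr(D=1,Y=0)+(1-t^*)\Pr(D=0,Y=1).$$

**Corollary 6.**

1. *For any two groups, the gap $\operatorname{logit}t_a-\operatorname{logit}t_{a'}$ is within $2\bar\varepsilon$ of $\operatorname{logit}\tau_a-\operatorname{logit}\tau_{a'}$.*
2. *If $|\operatorname{logit}\tau_a-\operatorname{logit}t^*|\le g$ for all $a$, the policy's cost is at most $e^{g+\bar\varepsilon}$ times the minimum over all policies.*
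3. *Suppose a criterion on the groups' confusion matrices holds whenever groups of type $(0,0)$ face a common threshold. Then it holds for all matrices with $p_a<q_a$ and equal implied thresholds. If the criterion asks for parity of a statistic, that statistic is a function of $\tau$ on matrices with $p<q$.*

Flagging implied gaps above $2\bar\varepsilon$ therefore never faults a common threshold, and it detects every true gap above $4\bar\varepsilon$. Sampling error can be handled with binomial confidence intervals for $\pi$, $p$, and $q$.

When $\varepsilon$ is unknown, the first part gives a sensitivity analysis in the style of Cornfield et al. (1959). To attribute an implied gap $g$ to conditionally independent hidden information, a decision maker must point to a *single* covariate with an odds ratio of at least $e^{g/2}$. No collection of weaker covariates can account for it.

These conclusions are consistent with the theorems of Corbett-Davies et al. (2023), which concern exact parity of other statistics for almost every distribution. They show that the objection does not extend to every statistic of the confusion matrix once the evidence is diffuse.

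### 5.2 Evaluating other policies

Weighing trade-offs requires knowing what other thresholds would achieve.

**Corollary 7.** *Let $(p,q)$ and $(p',q')$, with $p\ne p'$, arise from two threshold policies in the same group. Then*
$$
e^{-\bar\varepsilon}\le\frac{\Phi^{-1}(q')-\Phi^{-1}(q)}{\Phi^{-1}(p')-\Phi^{-1}(p)}\le e^{\bar\varepsilon}.
$$

One confusion matrix thus brackets a group's entire ROC curve. Together with group sizes and base rates, these curves determine the expected number of successes under any division of a budget among groups. The auditor can therefore bracket the Pareto frontier between diversity and success without fitting a risk model.

### 5.3 Missing outcomes

In lending and policing, $Y$ is often observed only when $D=1$. Two operating points then suffice, as when one algorithm is run on the same population under two budgets.

**Corollary 8.** *For two threshold policies in one group, let $a_i=\Pr(D_i=1,Y=1)$ and $b_i=\Pr(D_i=1,Y=0)$, with $a_1<a_2$ and $b_1<b_2$. The function*
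$$
H(v)=\log\frac{\Phi^{-1}(a_2/v)-\Phi^{-1}(a_1/v)}{\Phi^{-1}\big(b_2/(1-v)\big)-\Phi^{-1}\big(b_1/(1-v)\big)}
$$
*is a continuous decreasing bijection from $(a_2,1-b_2)$ to $\mathbb R$, and*
$$H^{-1}(\bar\varepsilon)\le\pi\le H^{-1}(-\bar\varepsilon).$$

Each value of $\pi$ in this interval completes both confusion matrices. This gives bounds on both thresholds that shrink to points as $\bar\varepsilon\to0$.

### 5.4 Case study: COMPAS

We illustrate the calculation with the counts reported by Larson et al. (2016).

| | TN | FP | FN | TP | $p$ | $q$ | $\tau$ |
|---|---|---|---|---|---|---|---|
| Black defendants | 990 | 805 | 532 | 1369 | 44.8% | 72.0% | 47.4% |
| White defendants | 1139 | 349 | 461 | 505 | 23.5% | 52.3% | 45.7% |

The false positive rates differ by almost a factor of two, while the implied thresholds differ by 0.07 in log odds. We have not verified our assumptions for these data, and the calculation says nothing about bias in the recorded outcome.

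## 6. Conclusion

When risk aggregates weak evidence with limited dependence, a confusion matrix nearly determines the standard applied at the margin. The error is governed by the strongest single covariate, and exactly one statistic achieves this.

The guarantees have limits. They assume that each group or stratum faces one threshold on the true risk, given the decision maker's information. They restrict dependence *given the outcome*, which differs from dependence in the population as a whole. A confusion matrix alone cannot verify either assumption. Finally, whether thresholds ought to be equal remains a question of policy. Our results let that question be posed in terms of a quantity an auditor can estimate.

## Appendix A. An Exact Formula for the Error

Let $S$ be an integrable random variable with quantile function $Q_S$. Call $s$ a *$z$-quantile* of $S$ if $\Pr(S<s)\le\Phi(z)\le\Pr(S\le s)$. Define
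$$
\sigma_S(z)=\frac1{\varphi(z)}\int_{\Phi(z)}^1\big(Q_S(u)-\mathbb ES\big)\,du,
\qquad
f_S(s,z)=s-\mathbb ES-z\,\sigma_S(z).
$$
Let $\Delta(S)$ be the supremum of $|f_S(s,z)|$ over all real $z$ and all $z$-quantiles $s$. For normal $S$, the function $\sigma_S$ equals the standard deviation, and $\Delta(S)=0$.

Put $V_-=\mathbb E(s-S)_+$, $V_+=\mathbb E(S-s)_+$, and $u=\Phi(z)$, so that $s-\mathbb ES=V_--V_+$. Suppose $d\in[0,1]$ equals $1$ on $\{S>s\}$, equals $0$ on $\{S<s\}$, and has mean $1-u$. Then
$$
\varphi(z)\sigma_S(z)=\operatorname{Cov}(d,S)=(1-u)V_-+uV_+, \tag{1}
$$
since all three expressions equal $V_++(1-u)(s-\mathbb ES)$. In particular, $\Delta(aS+b)=|a|\,\Delta(S)$ for all real $a,b$.

**Lemma 9.** *If $\mathbb E|S_k-S|\to0$, then $\Delta(S)\le\liminf_k\Delta(S_k)$.*

**Proof.** The function $\sigma_S$ is locally Lipschitz. Its one-sided derivatives at $z$ are $-f_S(s,z)$ at the smallest and largest $z$-quantiles $s$. Hence $\Delta(S)$ is its Lipschitz constant. Since $\|Q_{S_k}-Q_S\|_1\le\mathbb E|S_k-S|$, the functions $\sigma_{S_k}$ converge pointwise to $\sigma_S$. ∎

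Let $P_0$ and $P_1$ be the laws of $X$ given $Y=0$ and $Y=1$. By Bayes' rule,
$$L=\operatorname{logit}r(X)-\operatorname{logit}\pi=\log(dP_1/dP_0).$$
Define $\psi(\theta)=\log\mathbb E_0e^{\theta L}$ and $dP_\theta=e^{\theta L-\psi(\theta)}dP_0$. Let $L_\theta$ have the law of $L$ under $P_\theta$.

**Lemma 10.** *Suppose $\psi$ is finite everywhere. For a threshold policy $d$, set $\ell=\operatorname{logit}t-\operatorname{logit}\pi$ and $z_\theta=\Phi^{-1}(1-\mathbb E_\theta d)$. Then*
$$
\operatorname{logit}t-\operatorname{logit}\tau=\int_0^1f_{L_\theta}(\ell,z_\theta)\,d\theta .
$$
*Consequently, $|\operatorname{logit}t-\operatorname{logit}\tau|\le\sup_{\theta\in[0,1]}\Delta(L_\theta)$.*

**Proof.** The point $\ell$ is a $z_\theta$-quantile of $L_\theta$. Since $\frac{d}{d\theta}\mathbb E_\theta d=\operatorname{Cov}_\theta(d,L)$, Eq. (1) gives $\frac{d}{d\theta}z_\theta=-\sigma_{L_\theta}(z_\theta)$. Therefore
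$$
\frac{d}{d\theta}\Big[\theta\ell-\psi(\theta)+\tfrac12z_\theta^2\Big]=\ell-\mathbb E_\theta L-z_\theta\,\sigma_{L_\theta}(z_\theta)=f_{L_\theta}(\ell,z_\theta).
$$
Integrate, using $\psi(0)=\psi(1)=0$, $z_0=-\Phi^{-1}(p)$, and $z_1=-\Phi^{-1}(q)$. ∎

In a population of type $(\varepsilon,\kappa)$, $\psi$ is finite everywhere. Passing from $P_0$ to $P_\theta$ only shifts the mean of $X_0$ and reweights each $\nu_j$. It therefore suffices to bound
$$
\Delta\Big(G+\sum_{j=1}^nw_j(X_j)\Big), \tag{2}
$$
where $(X_1,\dots,X_n)$ has any law allowed by Definition 2 and $G$ is an independent normal variable. By Lemma 9, we may assume that $G$ has positive variance.

## Appendix B. Proofs of Theorem 3 and Proposition 4

### B.1 A maximum principle

The next lemma is the reason errors do not accumulate. Induction through a two-point inequality is familiar from Bobkov (1997), who used it to prove a different inequality involving $\varphi\circ\Phi^{-1}$.

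**Lemma 11.** *Let $S$ be integrable, with a continuous and strictly increasing distribution function on $\mathbb R$. Let $\xi$ be independent of $S$ and take values in an interval of length $\varepsilon$. Then*
$$\Delta(S+\xi)\le\max\{\Delta(S),\varepsilon\}.$$

**Proof.** By Lemma 9, we may assume $\xi$ has finite support. Let $u(s)=\Pr(S\le s)$ and $\Gamma(s)=(u(s),V_-(s),V_+(s))$. Define
$$
F(u,V_-,V_+)=V_--V_+-z\,\frac{(1-u)V_-+uV_+}{\varphi(z)},\qquad z=\Phi^{-1}(u).
$$
By Eq. (1),
$$\Delta(S)=\sup_s|F(\Gamma(s))|,\qquad \Delta(S+\xi)=\sup_s|F(\mathbb E\,\Gamma(s-\xi))|.$$

Fix $s$. Consider the probability vectors on the support of $\xi$ that leave $\mathbb E\,u(s-\xi)$ unchanged. They form a polytope whose vertices have at most two nonzero entries. On this polytope $F$ is linear, since its first argument is fixed. It thus suffices to bound $|F|$ on the chord joining $\Gamma(s_0)$ to $\Gamma(s_1)$, where $0<s_1-s_0\le\varepsilon$.

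Write $u_i=u(s_i)$ and
$$
\rho=\frac{s_1-s_0}{u_1-u_0},\qquad u_*=\frac1{s_1-s_0}\int_{s_0}^{s_1}u(s)\,ds\in[u_0,u_1].
$$
Because $V_-'(s)=u(s)$ and $V_+'(s)=u(s)-1$, along the chord we have
$$\frac{dV_-}{du}=\rho u_*,\qquad \frac{dV_+}{du}=-\rho(1-u_*).$$
Parameterize the chord by $z$, with $u=\Phi(z)$, and set
$$
x=V_--V_+,\qquad \sigma=\frac{(1-u)V_-+uV_+}{\varphi(z)},\qquad k=\rho\,(u_*-u).
$$
Then $F=x-z\sigma$, and $|k|\le\rho(u_1-u_0)\le\varepsilon$.

Differentiating in $z$ gives $x'=\rho\varphi=-k'$ and $(\varphi\sigma)'=\varphi\cdot(k-x)$. Hence $x''=zk'$ and $\sigma'=k-F$. It follows that
$$
F''=x''-2\sigma'-z\sigma''=zF'+2(F-k).
$$
At an interior maximum, $F'=0$ and $F''\le0$, so $F\le k\le\varepsilon$. At an interior minimum, likewise, $F\ge-\varepsilon$. At the endpoints, $|F|\le\Delta(S)$. ∎

### B.2 Proof of Theorem 3

When $\kappa=0$, each $J_{ij}$ is a sum of functions of one variable, so the summands in Eq. (2) are independent. Start from $\Delta(G)=0$ and apply Lemma 11 to each $w_j(X_j)$ in turn. Every partial sum has a positive density, so the lemma applies. We conclude that Eq. (2) is at most $\varepsilon$, and Lemma 10 gives the bound.

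For sharpness, let $\varepsilon>0$. Take one binary covariate with $P_0(X_1=1)=\eta$ and $w_1(x)=\varepsilon x$. Let $d(1)=1$ and $d(0)=\eta^2$, which forces $t=r(0)$. As $\eta\to0$,
$$\ell=-\log(1-\eta+\eta e^\varepsilon)\to0,\qquad p\sim\eta,\qquad q\sim e^\varepsilon\eta.$$
Since $\varphi(\Phi^{-1}(v))\sim v\sqrt{2\log(1/v)}$ as $v\to0$,
$$
\operatorname{logit}\tau-\operatorname{logit}t=\log\frac{\varphi(\Phi^{-1}(q))}{\varphi(\Phi^{-1}(p))}-\ell\longrightarrow\varepsilon. \qquad∎
$$

### B.3 Proof of Proposition 4

Fix $\pi$, $0<p<q<1$, and $\varepsilon>0$. Let $X_1,\dots,X_n$ be conditionally independent bits with $\operatorname{logit}P_y(X_j=1)=(y-\frac12)h$, where $0<h\le\varepsilon$. This population has type $(\varepsilon,0)$.

Consider the threshold policy with false positive rate exactly $p$. Its true positive rate is continuous in $h$ and tends to $p$ as $h\to0$. At $h=\varepsilon$, it exceeds $q$ once $n$ is large. Some $n$ and $h$ therefore produce exactly the matrix $(\pi,p,q)$. By Theorem 3,
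$$|T(\pi,p,q)-\operatorname{logit}\tau|\le\mathcal E_T(\varepsilon,0)+\varepsilon.$$
Let $\varepsilon\to0$. ∎

## Appendix C. Proof of Theorem 5

### C.1 A zero-free strip

The following argument adapts the induction on angles used for partition functions by Barvinok (2016).

**Lemma 12.** *Let $\kappa=4(1-\delta)$ with $0<\delta\le1$, and let the $X_j$ and $w_j$ be as in Eq. (2). Then $\mathbb E\exp\big(\zeta\sum_jw_j(X_j)\big)\ne0$ whenever $\varepsilon|\operatorname{Im}\zeta|\le\delta^{3/2}/2$.*

**Proof.** Say that a complex function has *spread* at most $b$ if its values are nonzero and lie in a closed sector of angle $b$ with vertex $0$. Put $\alpha=\sqrt\delta$. For bounded weights $g_j$ of spread at most $\alpha\delta/2$, define
$$
Z=\int e^{\sum J}\prod_jg_j\,d\nu_j,\qquad Z_i(x_i)=\int e^{\sum J}\prod_{j\ne i}g_j\,d\nu_j,\qquad G_i=g_iZ_i .
$$
We prove by induction on $n$ that each $G_i$ has spread at most $\alpha$, for all such weights. Since $\alpha\le1$, this implies $Z=\int G_i\,d\nu_i\neq0$. Taking $g_j=e^{\zeta w_j}$ then proves the lemma.

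The case $n=1$ is immediate. For $n>1$, fix $i$ and two values $x,x'$ of its covariate. Write $J_{ij}(x,\cdot)$ for its interaction with covariate $j$. Then $Z_i(x)$ is the integral $Z$ for the other $n-1$ covariates, with weights $g_je^{J_{ij}(x,\cdot)}$.

We pass to $Z_i(x')$ by changing these weights one at a time. The $j$th is multiplied by $e^{\lambda k}$, where $k=J_{ij}(x',\cdot)-J_{ij}(x,\cdot)$ and $\lambda$ runs from $0$ to $1$. Spreads are unchanged, so the induction hypothesis applies to the smaller system throughout. In that system,
$$
\frac{d}{d\lambda}\log Z=\frac{\int kG_j\,d\nu_j}{\int G_j\,d\nu_j}.
$$
Write $k=\inf k+\kappa_{ij}\tilde k$ with $0\le\tilde k\le1$. The integrals $I_1=\int\tilde kG_j\,d\nu_j$ and $I_2=\int(1-\tilde k)G_j\,d\nu_j$ lie in a common sector of angle $\alpha$. If both are nonzero and make an angle $\vartheta\le\alpha$, then
$$
\Big|\operatorname{Im}\frac{I_1}{I_1+I_2}\Big|=\frac{|I_1||I_2|\sin\vartheta}{|I_1+I_2|^2}\le\frac{\sin\vartheta}{2+2\cos\vartheta}\le\frac12\tan\frac\alpha2 .
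$$
If one is zero, the left side vanishes. Summing over $j$, the angle between $Z_i(x)$ and $Z_i(x')$ is at most
$$
\frac\kappa2\tan\frac\alpha2\le(1-\delta)\,\alpha\Big(1+\frac{\alpha^2}2\Big)\le\alpha-\frac{\alpha\delta}2 .
$$
Any two values of $G_i$ therefore make an angle of at most $\alpha\le1$, and so all of its values lie in a sector of angle $\alpha$. ∎

### C.2 From a zero-free strip to every threshold

**Proposition 13.** *Let $S_0$ be bounded, with $\mathbb Ee^{\zeta S_0}\ne0$ for $|\operatorname{Im}\zeta|\le b$. Let $G$ be an independent normal variable. Then $\Delta(S_0+G)\le C/b$ for an absolute constant $C$.*

Lemma 10, Lemma 12, and Proposition 13 together give the upper bound in Theorem 5.

Zero-free regions are known to imply Berry–Esseen bounds (Michelen and Sahasrabudhe, 2019; Eremenko and Fryntov, 2021). Step 1 below follows their reflection argument, combined with the classical coefficient bound for typically real functions. Steps 3 and 4 show that the errors of normal approximation leave $f_S$ bounded, even far in the tails.

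**Proof.** By scaling, take $b=2$. By Lemma 9, take $G$ nondegenerate. Put $S=S_0+G$. In this proof, $\psi(\zeta)=\log\mathbb Ee^{\zeta S}$, and $P_\theta$ is the law tilted by $e^{\theta S}$. All constants implied by $O(\cdot)$ and $\asymp$ are absolute.

*Step 1: Cumulants.* Let $|S_0|\le R$ and $u(x,y)=\log|\mathbb Ee^{(x+iy)S_0}|$. This function is harmonic for $|y|<2$. It satisfies $u(x,y)\le u(x,0)$ and $|u(x,0)|\le R|x|$. Apply Harnack's inequality to $R(|x|+2)-u$ on the disc of radius $2$ about $x$. This gives $u(x,y)\ge-6R(1+|x|)$ for $|y|\le1$.

Fix $0<y_0<1$. The harmonic function $u(x,y)-u(x,2y_0-y)$ is nonnegative on $y=0$ and zero on $y=y_0$. Between these lines it is at least $-7R(1+|x|)$. By the Phragmén–Lindelöf principle it is nonnegative there, so $\partial_yu(x,y_0)\le0$.

The variable $G$ contributes to $\psi'$ a real affine function with positive slope. Hence $\operatorname{Im}\psi'(\zeta)\ge0$ for $0<\operatorname{Im}\zeta<1$.

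For real $\theta$, expand $\psi'(\theta+\zeta)=\sum_ka_k\zeta^k$. The coefficients are real. For $0<\rho<1$ and $k\ge1$,
$$
|a_k|\rho^k=\frac2\pi\Big|\int_0^\pi\operatorname{Im}\psi'(\theta+\rho e^{i\vartheta})\sin k\vartheta\,d\vartheta\Big|\le k\,a_1\rho,
$$
since $|\sin k\vartheta|\le k\sin\vartheta$. (In this proof, $\pi$ is the usual constant.) Letting $\rho\to1$,
$$
|a_k|\le k\,\psi''(\theta),\qquad\text{and in particular}\qquad|\psi'''|\le4\psi''\ \text{ on }\mathbb R. \tag{3}
$$

*Step 2: Tilting to the median.* Fix a $z$-quantile $s$. By translation and reflection, assume $s=0$ and $z\ge0$. Choose $\theta\ge0$ with $P_\theta(S>0)=\frac12$. Let $\mu$, $\omega^2$, and $\chi$ be the mean, variance, and characteristic function of $S$ under $P_\theta$. Let $\chi_N$ be the characteristic function of $N(\mu,\omega^2)$.

For $|y|\le\frac15$, Eq. (3) bounds the difference of their logarithms by $\frac54\omega^2|y|^3\le\omega^2y^2/4$. Thus
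$$
|\chi(y)-\chi_N(y)|\le2\omega^2|y|^3e^{-\omega^2y^2/4}\qquad(|y|\le\tfrac15). \tag{4}
$$
Esseen's smoothing inequality (Feller, 1971, §XVI.3) bounds the Kolmogorov distance between the two laws by
$$\frac1\pi\int_{-1/5}^{1/5}\frac{|\chi-\chi_N|}{|y|}\,dy+O(1/\omega)=O(1/\omega).$$
Since $0$ is a median, $|\mu|\le\omega$ and $|\Phi(-\mu/\omega)-\frac12|=O(1/\omega)$. Hence $\mu=O(1)$, and the Kolmogorov distance to $N(0,\omega^2)$ is also $O(1/\omega)$.

For $y\ge0$, define
$$
M(y)=\frac{1-\Phi(y)}{\varphi(y)}=\int_0^\infty e^{-yv-v^2/2}\,dv,\qquad
\gamma(y)=1-yM(y)=\int_0^\infty v\,e^{-yv-v^2/2}\,dv .
$$
The integrals show that $M\asymp(1+y)^{-1}$, $\gamma\asymp(1+y)^{-2}$, and $|\gamma'|\asymp(1+y)^{-3}$. Also $0<\gamma\le1$.

For $\lambda\ge0$, let
$$A(\lambda)=\mathbb E_\theta[e^{-\lambda S};S>0],\qquad B(\lambda)=\mathbb E_\theta[Se^{-\lambda S};S>0].$$
We claim that
$$
A(\lambda)=\frac{M(\lambda\omega)}{\sqrt{2\pi}}\big(1+O(\lambda+\omega^{-1})\big),\qquad
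B(\lambda)=\frac{\omega\,\gamma(\lambda\omega)}{\sqrt{2\pi}}\big(1+O(\lambda+\omega^{-1})\big). \tag{5}
$$
The main terms are the values under $N(0,\omega^2)$. The integrand of $A$ has total variation at most $2$, so the additive error is $O(1/\omega)$. This proves the first estimate.

For $\lambda>0$, the integrand of $B$ has total variation $O(1/\lambda)$, giving an additive error of $O(1/(\lambda\omega))$. It is also 1-Lipschitz and has Fourier transform $(\lambda+iy)^{-2}$. The error is therefore also at most
$$|\mu|+\int_{\mathbb R}|\chi-\chi_N|\,y^{-2}\,dy=O(1),$$
by Eq. (4). So the error is $O(1/(1+\lambda\omega))$, and this extends to $\lambda=0$ by continuity. This proves Eq. (5).

Let $\Lambda(\lambda)=\psi(\theta-\lambda)-\psi(\theta)$. Then
$$\Lambda(0)=0,\qquad\Lambda'(0)=-\mu=O(1),\qquad\Lambda''(0)=\omega^2,\qquad|\Lambda'''|\le4\Lambda''.$$
Under the original law, put $x=-\mathbb ES$ and $m=\mathbb E[S\mid S>0]$. Undoing the tilt gives
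$$
x=\Lambda'(\theta),\qquad m=\frac{B(\theta)}{A(\theta)},\qquad1-\Phi(z)=A(\theta)e^{-\Lambda(\theta)}.
$$
By Eq. (1), the quantity to be bounded is
$$
f_S(0,z)=x\,\gamma(z)-\big(1-\gamma(z)\big)\,m. \tag{6}
$$

*Step 3: Moderate tails.* Let $c_0$ be a sufficiently small absolute constant. Suppose $\theta\le c_0$ and $\omega\ge1/c_0$. Set
$$y=\theta\omega,\qquad\eta=\theta+\omega^{-1}=(1+y)/\omega\le2c_0.$$
The bounds on $\Lambda$ give
$$
\Lambda(\theta)=\tfrac12y^2+O\big(\eta(1+y)^2\big),\qquad x=\omega y+O(1+y^2).
$$
By Eq. (5), it follows that
$$\log(1-\Phi(z))=\log(1-\Phi(y))+O\big(\eta(1+y)^2\big).$$
The two logarithms differ by $|\int_y^z1/M|$, which is at least a constant times $|z-y|(1+y)$. Hence $|z-y|=O(\eta(1+y))$. For small $c_0$, this gives $\gamma(z)=\gamma(y)+O(\eta(1+y)^{-2})$. Since $\omega\eta=1+y$,
$$
x\,\gamma(z)=\omega y\,\gamma(y)+O(1).
$$
Moreover, $\omega\gamma(y)/M(y)\asymp1/\eta$, so Eq. (5) yields
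$$
\big(1-\gamma(z)\big)m=\big(yM(y)+O(\eta)\big)\frac{\omega\gamma(y)}{M(y)}\big(1+O(\eta)\big)=\omega y\,\gamma(y)+O(1).
$$
The leading terms cancel in Eq. (6), leaving $O(1)$.

*Step 4: The remaining cases.* Now suppose $\theta>c_0$ or $\omega<1/c_0$. We show that both terms of Eq. (6) are bounded.

The ratio $B/A$ is nonincreasing, because its derivative is minus a variance. If $\omega<1/c_0$, then $m\le B(0)/A(0)\le2(|\mu|+\omega)=O(1)$. Otherwise $\theta>c_0$ and $\omega\ge1/c_0$, and Eq. (5) gives $m\le B(c_0)/A(c_0)=O(1)$.

It remains to show that $|x|=O((1+z)^2)$. Convexity gives $x\ge\Lambda'(0)\ge-O(1)$. If $\theta\le c_0$, then $\omega<1/c_0$ and $x=O(1)$.

If $\theta>c_0$, let $x'=\Lambda'(\theta-c_0/2)$. Since $\Lambda''(\lambda+c_0/2)\le e^{2c_0}\Lambda''(\lambda)$,
$$
x-x'\le e^{2c_0}\big(x'-\Lambda'(\theta-c_0)\big)\le e^{2c_0}\big(x'-\Lambda'(0)\big).
$$
Markov's inequality gives $1-\Phi(z)\le\mathbb Ee^{c_0S}$, and so
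$$
-\log(1-\Phi(z))\ge\int_{\theta-c_0}^{\theta}\Lambda'\ge\frac{c_0}2\big(\Lambda'(0)+x'\big).
$$
The left side is $O((1+z)^2)$. This bounds $x'$ from above, and hence $x$. ∎

### C.3 The lower bound

We use the Curie–Weiss model near its critical point, where the sum of $n$ signs fluctuates on the scale $n^{3/4}$ (Ellis and Newman, 1978). Below, $c$ and $C$ are absolute constants that may change between lines.

Let $n$ be odd, $N=n^{3/4}$, $0\le\delta\le n^{-1/2}$, and $\lambda\ge1$. Take each $\nu_j$ uniform on $\{-1,1\}$, and set
$$
J_{ij}=(1-\delta)x_ix_j/n,\qquad w_j(x_j)=\lambda x_j/N .
$$
With no normal block and any base rate, this population has type $(2\lambda/N,\,4(1-\delta))$. Let $U=\sum_jX_j$.

For $k$ in the support of $U$, put $b_k=\sqrt n\,2^{-n}\binom{n}{(n+k)/2}$. Stirling's formula gives
$$b_k\le Ce^{-k^2/(2n)-k^4/(24n^3)}\quad\text{for all }k,\qquad b_k\ge ce^{-k^2/(2n)}\quad\text{for }|k|\le N/2.$$
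The probability $P_0(U=k)$ is proportional to $b_ke^{(1-\delta)k^2/(2n)}$. Since $\delta N^2/n\le1$, these weights sum to at least $cN$. Therefore
$$
P_0(U=k)\le\frac CN\,e^{-(k/N)^4/24}. \tag{7}
$$
Put $\Psi=\log\mathbb E_0e^{\lambda U/N}$, so that $L=\lambda U/N-\Psi$. Eq. (7) and the inequality $\lambda v-v^4/48\le C\lambda^{4/3}$ give $\Psi\le C\lambda^{4/3}$.

The policy $d=\mathbb 1_{U>0}$ is a threshold policy with $\ell=-\Psi$ and $p=\frac12<q$. With $z=\Phi^{-1}(q)$, its error is
$$
E=\operatorname{logit}t-\operatorname{logit}\tau=\tfrac12z^2-\Psi .
$$
By Eq. (7),
$$
\frac{c\,e^{-z^2/2}}{1+z}\le1-q\le e^{-\Psi}\,\frac CN\sum_{k\ge1}e^{-\lambda k/N}\le\frac{Ce^{-\Psi}}\lambda ,
$$
so $e^E\ge c\lambda/(1+z)$. If $E\le\log\lambda$, then $z\le C\lambda^{2/3}$. In either case,
$$
E\ge\tfrac13\log\lambda-C. \tag{8}
$$

For $\kappa<4$, set $\delta=1-\kappa/4$, and let $n$ be the largest odd integer not exceeding $\delta^{-2}$. Choose an absolute constant $\lambda$ for which Eq. (8) gives $E\ge1$. The population has type $(\varepsilon,\kappa)$ with $\varepsilon=2\lambda/N\le C\delta^{3/2}$. Hence $K(\kappa)\ge c\,\delta^{-3/2}$.

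For $\kappa\ge4$, set $\delta=0$. Given any $\varepsilon>0$ and $\lambda\ge1$, choose $n$ so large that $2\lambda/N\le\varepsilon$. Eq. (8) then shows that $\mathcal E(\varepsilon,\kappa)=\infty$. If some $T$ had $\mathcal E_T(\varepsilon,\kappa)\to0$, Proposition 4 would force $T=\operatorname{logit}\tau$ on all these matrices, a contradiction. This completes the proof of Theorem 5. ∎

## Appendix D. Proofs of the Corollaries

**Proof of Corollary 6.** The first part is the triangle inequality.

For the second, write
$$c_t(d)=\Pr(D=0,Y=1)+\frac{t}{1-t}\Pr(D=1,Y=0),$$
computed within a group. A policy with threshold $t_a$ minimizes $c_{t_a}$. Let $h=|\operatorname{logit}t_a-\operatorname{logit}t^*|\le g+\bar\varepsilon$. Either $c_{t^*}\le c_{t_a}\le e^hc_{t^*}$ for all policies, or the same holds with the two thresholds exchanged. In both cases, the minimizer of $c_{t_a}$ is within a factor $e^h$ of minimizing $c_{t^*}$. Now average over groups.

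For the third, take any matrix with $p<q$, and let $\mu=\Phi^{-1}(q)-\Phi^{-1}(p)$. Let $X_0\sim N(y\mu,1)$ given $Y=y$, and select those with $X_0>-\Phi^{-1}(p)$. This population has type $(0,0)$ and reproduces the matrix. Its threshold is $\tau$, by Theorem 3. Matrices with equal implied thresholds therefore arise from a common threshold. ∎

**Proof of Corollary 7.** Let $R(p)$ be the largest true positive rate attainable at false positive rate $p$. By the Neyman–Pearson lemma, $R$ is concave, threshold policies attain it, and $R'(p)=e^\ell$ wherever the derivative exists. The function $\Phi^{-1}\circ R\circ\Phi$ is locally Lipschitz. Almost everywhere, its derivative is
$$
e^\ell\,\frac{\varphi(\Phi^{-1}(p))}{\varphi(\Phi^{-1}(q))}=\exp(\operatorname{logit}t-\operatorname{logit}\tau)\in[e^{-\bar\varepsilon},e^{\bar\varepsilon}].
$$
Integrating gives the result. ∎

**Proof of Corollary 8.** Since $\log\Phi$ is increasing and strictly concave, $y\mapsto\Phi^{-1}(e^y)$ is strictly convex. The numerator in $H$ is therefore strictly decreasing in $v$, and the denominator is strictly increasing. The numerator diverges as $v\downarrow a_2$, and the denominator diverges as $v\uparrow1-b_2$. Finally, $|H(\pi)|\le\bar\varepsilon$ by Corollary 7. ∎
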